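# Asymptotically *A*-optimal partially replicated block designs at infinitely many fractional duplication rates

Claude

*Autonomous unpublished manuscript*

*Abstract*: In a partially replicated block design every treatment occurs once or twice. Let $r$ be the mean number of plots per block that carry twice replicated treatments. We study the least value of the *A*-criterion as the number of blocks grows, with emphasis on non-integer $r$. For every sufficiently large integer $s$, and any block size above $s$, fixed or tending to infinity, we find this value at infinitely many rates between $s$ and $s+1$. At these rates, asymptotic optimality forces almost all blocks into a layered pattern, of which perfect codes are a special case, and the optimum is not differentiable in $r$. At the remaining rates in the interval, it is determined up to $O(s^{-7})$. When the block size tends to infinity, we also find the optimum at $r=2s(s+1)/(2s+1)$ for every $s\ge3$. In the same limit, we prove that the optimal average variance is linear on $2\le r\le3$, and locate it there to within 0.2%.

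## 1. Introduction

Early generation variety trials often have enough seed to give two plots to some varieties but only one to the others. Such designs are called partially replicated (Cullis et al., 2006). With fixed block and treatment effects, only the twice replicated treatments carry information on differences between blocks, so the problem is to decide where they should go. If there are $u$ of them and $b$ blocks, we call $r=2u/b$ the *duplication rate*.

Bailey and Mukerjee (2026) dropped the customary requirement that the plots of these treatments be shared equally among the blocks. They bounded the *A*-criterion over the resulting class and certified many designs as efficient. Their work raises two questions. When $r$ is not an integer, their larger designs come from adding treatments to a regular design, or deleting some. What does an optimal design look like in this case? Also, when $r<3$, their enumerations indicate that the bound is much too low. What is the true optimum there?

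Variances in block designs are effective resistances (Tjur, 1991; Bailey and Cameron, 2013). For large blocks, our problem reduces to minimizing the average resistance of a graph with average degree $r$. The closest earlier work is that of Johnson and Walters (2022). They proved that the limiting minimum exists, is convex in $r$, and is at least $2/(r-1)$. Using irregular graphs, they showed that it is below 1.2908 at $r=3$, whereas regular graphs give $4/3$. To our knowledge, its value was not known at any non-integer $r$.

Theorem 1 is the main result. For every large $s$ and every block size above $s$, it gives the limiting optimum at infinitely many rates in $(s,s+1)$. Nearly equal sharing is not enough at these rates: the positions of the exceptional blocks matter, at distances that can be arbitrarily large. The optimal trade-off between duplication and precision has a corner at each such rate, and the corners accumulate at both ends of the interval.

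Theorems 2 and 3 reach small rates, for block size tending to infinity. The first gives an exact value in every interval $(s,s+1)$ with $s\ge3$. The second establishes a linear law on $2\le r\le3$, and places the Johnson–Walters minimum at $r=3$ between 1.2857 and 1.2902. All optimality statements are asymptotic in $b$, and we do not compute how large $s$ must be in Theorem 1.

Section 2 expresses the criterion through a graph, and Section 3 collects three lemmas. Layered designs and Theorem 1 appear in Section 4. The lower bound is proved in Section 5, and Section 6 draws consequences. Section 7 treats small rates. Open problems are listed in Section 8, and one estimate is deferred to the appendix.

## 2. Setup, notation and the criterion

Let $d_0$ be a connected design, not necessarily binary, with $b$ blocks of size $k$. Suppose that $u$ treatments occur twice and $w=bk-2u$ occur once, and put $v=u+w$. Assume the additive fixed effects model with uncorrelated errors of variance $\sigma^2$. Write $\sigma^2A(d_0)$ for the sum of the variances of the best linear unbiased estimators of all pairwise treatment contrasts.

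Form a multigraph $\Gamma$ on the blocks, in which each twice replicated treatment is an edge joining the blocks of its two plots. Let $k_x$ be the degree of $x$, and let $L$ be the Laplacian, with Moore–Penrose inverse $L^+$. Sums over $y\sim x$ have $k_x$ terms, a loop being counted twice. With $e_x$ denoting a unit vector, the effective resistance is $R_{xy}=(e_x-e_y)^TL^+(e_x-e_y)$. The numbers $\pi_x=(k-k_x/2)/v$ form a probability vector $\pi$. Define

$$K(d_0)=\sum_{\{x,y\}}\pi_x\pi_yR_{xy}=\sum_x\pi_xL^+_{xx}-\pi^TL^+\pi. \tag{1}$$

The following is a restatement of Theorem 1 of Bailey and Mukerjee (2026).

**Proposition 1**. $A(d_0)=(v-1)(w+u/2)-v(b-1)/2+2v^2K(d_0)$.

*Proof.* Let treatment $i$ have replication $r_i$, and let $q_i$ be the average of $e_x$ over its plots. Raw treatment means are uncorrelated with estimated block contrasts, whose information matrix is $L/2$. Hence the difference between treatments $i$ and $j$ is estimated with variance

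$$\sigma^2\{r_i^{-1}+r_j^{-1}+2(q_i-q_j)^TL^+(q_i-q_j)\}.$$

Sum over pairs, using $\sum q_i=v\pi$, $\sum q_iq_i^T=v\,\mathrm{diag}(\pi)-L/4$ and $\mathrm{tr}(L^+L)=b-1$. □

A *$(k,r)$-sequence* is a sequence of connected designs with block size $k$, $b\to\infty$ and $2u/b\to r$. We allow $k=\infty$, meaning that the block size tends to infinity. Let $F_k(r)$ be the infimum of $\liminf K(d_0)$ over such sequences. A diagonal argument shows that $F_k$ is lower semicontinuous. By Proposition 1, the least limiting average variance, in units of $\sigma^2$, is

$$2-\frac{r+2}{2k-r}+4F_k(r), \tag{2}$$

where the middle term vanishes if $k=\infty$. In that case the bound of Bailey and Mukerjee reads $F_\infty(r)\ge1/r$. We put $\kappa=1/(2k)$, with $\kappa=0$ if $k=\infty$.

## 3. Grounded graphs and lifts

A *grounded graph* is a multigraph with a set $Z$ of grounded vertices that meets every component. The other vertices are *free*. Write $n$ for the number of free vertices and $u$ for the number of edges. Let $G$ be the inverse of the submatrix of $L$ on the free vertices, extended by zeros. Then $G_{xx}$ is the resistance from $x$ to $Z$. Put

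$$T_\kappa=\sum_{x\notin Z}(1-\kappa k_x)G_{xx}.$$

The first lemma adapts Theorem 2 of Johnson and Walters (2022) to our weights.

**Lemma 1**. (a) *Along any $(k,r)$-sequence, one can ground $o(b)$ vertices so that $T_\kappa\le\{1+o(1)\}b(1-\kappa r)K(d_0)$.*

(b) *$F_\infty(r)$ is the infimum of $\liminf T_0/n$ over sequences of grounded graphs with $2u/n\to r$. It is convex on $[2,\infty)$.*

*Proof.* (a) Draw $q=\lceil\sqrt b\rceil$ vertices independently from $\pi$ and ground them. If $\hat\pi$ is their empirical distribution, Thomson's principle gives $G_{xx}\le(e_x-\hat\pi)^TL^+(e_x-\hat\pi)$. The $\pi$-average of the right side has expectation $(1+1/q)K(d_0)$. This proves (a) for finite $k$. If $k=\infty$, also ground the $o(b)$ vertices whose degree exceeds the square root of the block size. This can only lower $G_{xx}$, and the remaining weights $\pi_x$ are uniformly $\{1+o(1)\}/b$.

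(b) One inequality follows from (a). For the other, take many copies of a grounded graph and merge all their grounded vertices into one. Choose the block size much larger than the number of edges. Since $R_{xy}\le G_{xx}+G_{yy}$, we get $F_\infty(2u/n)\le T_0/n$. Now use lower semicontinuity. Disjoint unions give convexity. □

Thus $F_\infty$ is the rooted optimum of Johnson and Walters. By their Theorem 6, $2F_\infty(r)$ is the least limiting average resistance at average degree $r$.

Define $\phi(g,h)=\sqrt{gh+1/4}-1/2$, so that $\phi(1+\phi)=gh$. The next lemma is an inequality form of the algebraic equations for the Green function of a tree (Aomoto, 1988).

**Lemma 2**. *In a grounded graph, $\sum_{y\sim x}(G_{xx}-G_{xy})=1$ for every free $x$. For every edge $xy$,*

$$\phi(G_{xx},G_{yy})\le G_{xy}\le\min(G_{xx},G_{yy}).$$

*Proof.* The identity comes from the definition of $G$, and the upper bound is the maximum principle. The lower bound is clear for a loop or for an edge with a grounded end. Otherwise, the inverse of the $2\times2$ submatrix of $G$ on $\{x,y\}$ is a Schur complement of the grounded Laplacian. Eliminating vertices can only decrease off-diagonal entries, so its off-diagonal entry is at most $-1$. Hence $G_{xy}\ge G_{xx}G_{yy}-G_{xy}^2$. □

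A *$q$-fold lift* of a graph replaces each vertex by $q$ copies, and each edge by a perfect matching between the corresponding copies. The next lemma is a bounded-degree counterpart of Theorem 10 of Johnson and Walters (2022).

**Lemma 3**. *Let $B$ be a connected simple graph with degrees between $3$ and $k$ and average degree $r$. Suppose that positive numbers $\bar g_x$ satisfy*

$$k_x\bar g_x\ge1+\sum_{y\sim x}\phi(\bar g_x,\bar g_y)\quad\text{for all }x. \tag{3}$$

*Then suitable $q$-fold lifts, $q\to\infty$, give a $(k,r)$-sequence with*

$$(1-\kappa r)\limsup K(d_0)\le|B|^{-1}\sum_x(1-\kappa k_x)\bar g_x.$$

*Proof.* Amit and Linial (2006) proved that random lifts of a fixed connected graph with more edges than vertices have edge expansion bounded away from zero, with probability tending to one. The expected number of cycles of each fixed length is bounded. By Cheeger's inequality, we can therefore choose lifts in which $\|L^+\|$ is bounded and, for every fixed $m$, all but $o(b)$ of the balls of radius $m$ are trees.

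Ground the boundary of such a ball. Write $\phi_{xy}=\phi(\bar g_x,\bar g_y)$ and $c_{xy}=1-\phi_{xy}/\bar g_x$. Then (3) says that $\sum_{y\sim x}c_{xy}\ge1/\bar g_x$. We claim that the outward branch beginning with an edge from $x$ to $y$ has conductance at least $c_{xy}$. This is clear if $y$ is on the boundary. Otherwise, by induction, the branches beyond $y$ have total conductance

$$C\ge1/\bar g_y-c_{yx}=\bar g_x/\phi_{xy}-1,$$

and so $C/(1+C)\ge c_{xy}$, as claimed.

A unit current from the centre $x$ thus has potential $f\ge0$ with $f(x)\le\bar g_x$. Also $Lf=e_x-p$, where $p$ is a probability vector on the boundary. All branch conductances lie in $[1/2,1]$, so no branch takes more than $2/3$ of the current reaching its top vertex. Hence $\|p\|^2\le(2/3)^m$, and

$$L^+_{xx}\le\bar g_x+\|L^+\|(2/3)^{m/2}.$$

Apply (1), and let $q\to\infty$ and then $m\to\infty$. □

## 4. Layered designs

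Fix integers $s\ge4$, $t=s\pm1$, $\rho\ge1$ and $1\le a\le s$. A graph, or its design, is *layered of type $(s,t,\rho,a)$* if its vertices can be split into classes $V_0,\dots,V_\rho$ with the following neighbours and no others.

(i) A vertex of $V_0$ has $t$ neighbours in $V_1$.

(ii) For $1\le i<\rho$, a vertex of $V_i$ has one neighbour in $V_{i-1}$ and $s-1$ in $V_{i+1}$.

(iii) A vertex of $V_\rho$ has $a$ neighbours in $V_{\rho-1}$ and $s-a$ in $V_\rho$.

So $V_0$ consists of the exceptional blocks, and all other blocks have degree $s$. The class sizes are proportional to

$$N_0=1,\qquad N_i=t(s-1)^{i-1}\ \ (1\le i<\rho),\qquad N_\rho=t(s-1)^{\rho-1}/a.$$

With $N=\sum N_i$, the duplication rate is

$$r_*=s+(t-s)/N.$$

Connected simple graphs of every type exist. Take class sizes that are large even integers in these proportions, join consecutive classes by biregular graphs, put a regular graph on $V_\rho$, and keep one component.

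**Example 1**. If $a=1$ and the girth exceeds $2\rho+1$, the balls of radius $\rho$ about the exceptional blocks partition the graph. The exceptional blocks then form a perfect code. If $\rho=1$ and $a=s$, the graph is bipartite with degrees $s$ and $t$. □

Put $D_0=1/t$ and $D_i=1/s$ for $i\ge1$. Let $p_0=0$, $p_i=1/s$ for $1\le i<\rho$, and $p_\rho=a/s$. Write

$$\mathrm{av}_jX_{ij}=p_iX_{i,i-1}+(1-p_i)X_{i,i+1}.$$

Here and below, an index $\rho+1$ is read as $\rho$. For large $s$, the contraction principle gives a unique solution in $[0,2/s]^{\rho+1}$ of

$$g_i=D_i+\mathrm{av}_j\,\phi(g_i,g_j),\qquad i=0,\dots,\rho. \tag{4}$$

Define

$$\Phi=N^{-1}\sum_{i=0}^\rho N_i(1-\kappa/D_i)g_i.$$

Given any multigraph $\Gamma$ and a partition of its vertices into $V_0,\dots,V_\rho$, call a vertex *faulty* if it violates (i)–(iii). Let $\mathrm{def}(\Gamma)$ be the minimum, over all partitions, of the total degree of the faulty vertices.

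**Theorem 1**. *There is an absolute constant $s_0$ such that the following hold for every type $(s,t,\rho,a)$ with $s\ge s_0$, and every $k$ with $\max(s,t)\le k\le\infty$.*

(a) *$F_k(r_*)=\Phi/(1-\kappa r_*)$, and this limit is attained by layered designs of the given type.*

(b) *Every $(k,r_*)$-sequence with $K(d_0)\to F_k(r_*)$ has $\mathrm{def}(\Gamma)=o(b)$.*

(c) *There are constants $\mu$ and $c'>0$ such that, for $2\le r\le k$,*

$$(1-\kappa r)F_k(r)\ge\Phi-\mu(r-r_*)+c'|r-r_*|.$$

*In particular, $F_k$ is not differentiable at $r_*$.*

Note that $s_0$ does not depend on $\rho$. The theorem rests on a design-independent inequality, which is proved in the next section.

**Proposition 2**. *Under the assumptions of Theorem 1, there are constants $\mu,\nu$ and $c>0$, with $\Phi=\nu-\mu r_*$, such that every grounded graph with $\kappa k_x\le1$ for all $x$ satisfies*

$$T_\kappa\ge\nu n-2\mu u+c\,\mathrm{def}(\Gamma).$$

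*Proof of Theorem 1.* On a layered graph, the values $g_i$ satisfy (3) with equality. Lemma 3 gives the upper bound in (a). Conversely, along any $(k,r)$-sequence, Lemma 1(a) and Proposition 2 give

$$\{1+o(1)\}(1-\kappa r)K(d_0)\ge\Phi-\mu(r-r_*)+c\,\mathrm{def}(\Gamma)/b-o(1).$$

This completes (a) and proves (b).

For (c), take a partition attaining $\mathrm{def}(\Gamma)$, and count the edges between consecutive classes from both sides. Each $|V_i|$ then differs from $bN_i/N$ by at most a constant multiple of $\mathrm{def}(\Gamma)$. Summing degrees gives $|2u-r_*b|\le C\,\mathrm{def}(\Gamma)$, with $C$ depending only on the type. Substitute this in the last display. □

## 5. Proof of the lower bound

We shall bound $T_\kappa-\nu n+2\mu u$ from below by a sum over edges, choosing multipliers so that every term is nonnegative.

Throughout this section, $\varepsilon=1/s$ is small and all constants in $O(\cdot)$ are absolute. We write $X\simeq Y$ for $X=Y\{1+O(\varepsilon)\}$. Put

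$$\delta=1/t-1/s,\qquad\omega=1-\kappa s\in[1/2,1],\qquad\gamma_i=1+2\omega i.$$

Then $i+1\le\gamma_i\le\gamma_{i+1}\le3\gamma_i$.

Let $\dot\phi(g,h)=h/(1+2\phi)$ be the derivative of $\phi$ in its first argument. Write $\phi_{ij}$ and $\dot\phi_{ij}$ for the values at $(g_i,g_j)$. For arguments of size $O(\varepsilon)$, the first derivatives of $\phi$ are $O(\varepsilon)$, the mixed second derivative is $\simeq1$, and the pure second derivatives are $O(\varepsilon^2)$. Let $\lambda_0,\dots,\lambda_\rho$ be the unique solution of

$$\lambda_i=D_i-\kappa+\mathrm{av}_j(\lambda_i+\lambda_j)\dot\phi_{ij}. \tag{5}$$

Finally, put $\Delta_i=g_i-g_{i+1}$, so that $\Delta_\rho=0$. The following lemma is proved in the appendix.

**Lemma 4**. *For all $i$, $g_i\simeq\varepsilon$ and $\lambda_i\simeq\omega\varepsilon$. Moreover,*

$$\Delta_0\simeq\delta,\qquad\Delta_i\simeq\varepsilon^2\Delta_{i-1}\ \ (1\le i<\rho),\qquad\lambda_i-\lambda_{i+1}\simeq\gamma_i\Delta_i\ \ (0\le i<\rho).$$

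### 5.1. Choice of multipliers

Let $E(g,\lambda)=(\varepsilon-\kappa)g+\lambda(\varepsilon-g)$, and define

$$P_{ij}=(\lambda_i+\lambda_j)\phi_{ij}+E(g_i,\lambda_i)+E(g_j,\lambda_j),\qquad P_i=P_{i,i+1}.$$

For $0\le i<\rho$, we claim that

$$P_{i+1}-P_i\simeq\gamma_i\Delta_i^2, \tag{6}$$

$$P_{ii}+P_{i+1,i+1}-2P_{i,i+1}\simeq2\varepsilon(\gamma_i+\omega)\Delta_i^2. \tag{7}$$

To prove (6), observe that $P_i-P_{i+1}$ is the increment of

$$(\lambda+\lambda_{i+1})\phi(g,g_{i+1})+E(g,\lambda)$$

from $(g_j,\lambda_j)$ to $(g_i,\lambda_i)$, where $j=\min(i+2,\rho)\ge1$. By Lemma 4, the increments of $g$ and $\lambda$ are $\simeq\Delta_i$ and $\simeq\gamma_i\Delta_i$. Equations (4) and (5) at $j$ involve only indices that are at least $i$. They show that, at the starting point, the derivative in $\lambda$ is $O(\varepsilon|\Delta_i|)$ and the derivative in $g$ is $O(\varepsilon\gamma_i|\Delta_i|)$. The second derivatives in $(g,g)$, $(g,\lambda)$ and $(\lambda,\lambda)$ are $O(\varepsilon)$, $-1+O(\varepsilon)$ and $0$. Taylor's formula gives (6).

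In (7) the terms $E$ cancel. Interpolate linearly between $(g_{i+1},\lambda_{i+1})$ and $(g_i,\lambda_i)$ in each argument of $(\lambda+\lambda')\phi(g,g')$. The mixed derivative in the two interpolation parameters is $\simeq2\varepsilon\gamma_i\Delta_i^2+2\omega\varepsilon\Delta_i^2$. Integrating it gives (7).

Now define

$$\theta_\rho=0,\qquad\theta_i=P_\rho-P_i+(s-1)\theta_{i+1}\quad(0\le i<\rho), \tag{8}$$

$$\nu=g_0+\lambda_0-\theta_0/\delta,\qquad\mu=\nu\varepsilon-P_\rho/2. \tag{9}$$

Successive terms of the sequence $\gamma_i\Delta_i^2$ have ratio $O(\varepsilon^4)$. Hence (6) and downward induction give

$$\theta_i\simeq\gamma_i\Delta_i^2>0\ \ (i<\rho),\qquad g_0+\lambda_0-\nu\simeq\delta,\qquad\nu\le3\varepsilon. \tag{10}$$

Also put $\tau_0=1$ and, for $1\le i\le\rho$,

$$\tau_i=\frac{(\lambda_i+\lambda_{i-1})\dot\phi_{i,i-1}-(\lambda_i+\lambda_{i+1})\dot\phi_{i,i+1}}{\phi_{i,i-1}-\phi_{i,i+1}}. \tag{11}$$

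The numerator is $\simeq\varepsilon(\gamma_{i-1}+2\omega)\Delta_{i-1}$ and the denominator is $\simeq\varepsilon\Delta_{i-1}$. Thus $\tau_i\simeq\gamma_i$ for every $i$.

### 5.2. Reduction to a sum over edges

Take a grounded graph as in Proposition 2. Let $Z'$ consist of $Z$ and all vertices of degree less than $s/4$. A free vertex in $Z'$ has $G_{xx}\ge1/k_x$, and so $(1-\kappa k_x)G_{xx}\ge3.5\varepsilon>\nu$.

Put $D(x)=0$ on $Z'$ and $D(x)=1/k_x$ elsewhere. Consider the equations

$$f(x)=D(x)\Big\{1+\sum_{y\sim x}\phi(f(x),f(y))\Big\}. \tag{12}$$

Iteration from zero is increasing. It stays below $G_{xx}$ by Lemma 2. It also stays below $5\varepsilon$, because $4\varepsilon+25\varepsilon^2\le5\varepsilon$. Its limit $f$ therefore solves (12), and

$$T_\kappa-\nu n+2\mu u\ \ge\ \mathcal E:=\sum_{x\notin Z'}\{(1-\kappa k_x)f(x)-\nu\}+2\mu u. \tag{13}$$

Give label $0$ to the vertices with $D(x)\ne\varepsilon$. Label every other vertex by its distance from this set, truncated at $\rho$. Adjacent labels differ by at most one. A *parent* of a vertex is a neighbour with smaller label, counted with multiplicity. For $x$ with label $i$, put

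$$\xi_x=f(x)-g_i,\qquad\eta_x=D(x)-D_i.$$

Only vertices with label $0$ can have $\eta_x\ne0$.

For an edge $xy$ whose ends have labels $i$ and $j$, set $Q=q_{xy}+q_{yx}$, where

$$\begin{aligned}q_{xy}={}&\mu-\nu D(x)+\{D(x)-\kappa\}f(x)\\&+(\lambda_i-\tau_i\xi_x+2\eta_x)\{D(x)-f(x)+\phi(f(x),f(y))\}\\&+1_{\{i\ge1\}}\,\theta_i\,(1-s1_{\{j=i-1\}}).\end{aligned}$$

By (12), the second line sums to zero over $y\sim x$. Consequently

$$\mathcal E=\sum_{\text{edges}}Q+s\sum_{i=1}^{\rho-1}\theta_i\sum_{x\text{ with label }i}(\text{number of parents of }x-1). \tag{14}$$

The last sum is nonnegative, since the labels below $\rho$ are distances.

### 5.3. The edge inequality

Let $Q_{ij}$ be the value of $Q$ at $\xi_x=\xi_y=\eta_x=\eta_y=0$. By (8) and (9),

$$Q_{i,i+1}=P_i-P_\rho+\theta_i-(s-1)\theta_{i+1}=0\ \ (i<\rho),\qquad Q_{ii}=P_{ii}-P_\rho+2\theta_i.$$

In particular, $Q_{\rho\rho}=0$. For $i<\rho$, the sum $Q_{ii}+Q_{i+1,i+1}$ equals the left side of (7) plus $2s\theta_{i+1}$. Downward induction, with (10), gives

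$$Q_{ii}\simeq2\varepsilon(\gamma_i+\omega)\Delta_i^2>0\qquad(i<\rho). \tag{15}$$

**Lemma 5**. *Every edge satisfies*

$$Q\ge\tfrac12Q_{ij}+\tfrac1{10}(\xi_x^2+\xi_y^2+\eta_x^2+\eta_y^2).$$

*Proof.* First set $\eta_x=\eta_y=0$ in the formula for $Q$. With $\psi=\phi(f(x),f(y))-\phi_{ij}$, direct expansion gives

$$\begin{aligned}Q={}&Q_{ij}+S_{ij}\xi_x+S_{ji}\xi_y+\tau_i\xi_x^2+\tau_j\xi_y^2\\&-(\tau_i\xi_x+\tau_j\xi_y)\psi+(\lambda_i+\lambda_j)(\psi-\dot\phi_{ij}\xi_x-\dot\phi_{ji}\xi_y),\end{aligned} \tag{16}$$

where

$$S_{ij}=D_i-\kappa-\lambda_i+(\lambda_i+\lambda_j)\dot\phi_{ij}-\tau_i(D_i-g_i+\phi_{ij}).$$

Since $0\le f\le5\varepsilon$ and $|i-j|\le1$, the second line of (16) is $O(\varepsilon)(\gamma_i\xi_x^2+\gamma_j\xi_y^2)$.

Equations (4) and (5) give $\mathrm{av}_jS_{ij}=0$, and (11) gives $S_{i,i-1}=S_{i,i+1}$ for $i\ge1$. Hence $S_{ij}=0$ unless $i=j<\rho$. In that case $S_{ii}=S_{ii}-S_{i,i+1}=O(\varepsilon\gamma_i|\Delta_i|)$. By (15),

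$$|S_{ii}\xi_x|\le\tfrac14Q_{ii}+O(\varepsilon)\gamma_i\xi_x^2,$$

and likewise for $y$. So in all cases the right side of (16) is at least

$$\tfrac12Q_{ij}+\{1-O(\varepsilon)\}(\gamma_i\xi_x^2+\gamma_j\xi_y^2). \tag{17}$$

Now restore a nonzero $\eta=\eta_x$. Then $i=0$, $j\in\{0,1\}$ and $|\delta|=O(|\eta|)$. Using $\tau_0=1$ and $g_0=D_0+\phi_{01}$, we find that $Q$ changes by

$$\eta(g_0+\lambda_0-\nu)+2\eta\{\eta-\xi_x+\phi(f(x),f(y))-\phi_{01}\}.$$

By (10), this equals

$$\eta\delta+2\eta^2-2\eta\xi_x+O(\varepsilon)(\xi_x^2+\xi_y^2+\eta^2).$$

At this point we use the fact that degrees are integers. If $x\in Z'$, then $(\eta+\delta)/\eta=t/s$. Otherwise $k_x\notin\{s,t\}$, and

$$\frac{\eta+\delta}{\eta}=\frac{t(s-k_x)}{s(t-k_x)}\ge\frac{t}{2s}.$$

In both cases the ratio is at least $1/3$. Including the term $\gamma_0\xi_x^2=\xi_x^2$ from (17), we obtain

$$\xi_x^2+\eta\delta+2\eta^2-2\eta\xi_x\ge(\xi_x-\eta)^2+\eta^2/3\ge(\xi_x^2+\eta^2)/8.$$

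The same argument applies to $\eta_y$, and the two changes add. The $O(\varepsilon)$ terms are absorbed when $s$ is large. □

*Proof of Proposition 2.* Combine (13), (14) and Lemma 5, and partition the vertices by label. If $\eta_x\ne0$, then $|\eta_x|\ge1/\{t(t+1)\}$, so $x$ contributes at least a constant multiple of its degree. Every other faulty vertex has degree $s$ or $t$ and is of one of three kinds.

- It has label $i<\rho$ and a neighbour with the same label. The edge contributes $Q_{ii}/2>0$.
- It has label $1\le i<\rho$ and at least two parents. It contributes at least $s\theta_i>0$.
- It has label $\rho$ and $a'\ne a$ parents. Subtracting (4) from (12) shows that $|\xi|\ge\varepsilon|\phi_{\rho,\rho-1}-\phi_{\rho\rho}|/2>0$ at the vertex or at a neighbour. So an incident edge contributes a positive constant.

Each edge is used by at most two vertices. Hence $\mathcal E\ge c\,\mathrm{def}(\Gamma)$, with $c>0$ depending only on the type and $k$.

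Finally, the identity (14) used only (12). It therefore applies to a layered graph with $Z'$ empty and $f=g_i$ on $V_i$. Every term on its right side then vanishes, which gives $\Phi=\nu-\mu r_*$. □

## 6. Consequences for intermediate rates and a related criterion

For fixed $s$ and $t$, distinct pairs $(\rho,a)$ give distinct values of $N$, and $N\to\infty$ with $\rho$. Theorem 1 therefore has the following consequence.

**Corollary 1**. *If $s\ge s_0$ and $s+1\le k\le\infty$, then $F_k$ has infinitely many points of non-differentiability in $(s,s+1)$, and they accumulate at both $s$ and $s+1$.*

The types with $\rho=1$ already determine the whole curve very accurately. Extend them to $a=0$, meaning a regular graph with $V_0$ empty. In this case $g_1=(s-1)/\{s(s-2)\}$ and $\Phi=(1-\kappa s)g_1$. The types $(s,s+1,1,a)$ and $(s+1,s,1,a)$ have rates

$$s+\frac a{s+1+a}\quad(0\le a\le s),\qquad s+1-\frac a{s+a}\quad(0\le a\le s+1).$$

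The two lists end at the same bipartite type. Let $\bar\Phi(r)$ interpolate linearly between the corresponding values of $\Phi$.

**Corollary 2**. *Uniformly for $s\ge s_0$, $s+1\le k\le\infty$ and $r\in[s,s+1]$,*

$$\bar\Phi(r)-O(s^{-7})\le(1-\kappa r)F_k(r)\le\bar\Phi(r).$$

*Proof.* Consider consecutive types, with parameters $a-1$ and $a$. Their equations (4) differ by $\varepsilon(\phi_{10}-\phi_{11})=O(\varepsilon^4)$, so their solutions differ by $O(\varepsilon^4)$. Apply (14) and (16), with the multipliers for $a$, to a layered graph for $a-1$ and its own solution. Each edge has $Q=O(\varepsilon^8)$, so $\mathcal E/b=O(\varepsilon^7)$. The lower bound $\nu-\mu r$ is therefore exact at one end of the segment and within $O(\varepsilon^7)$ of $\bar\Phi$ at the other.

For the upper bound, take large connected graphs of the two types, with sizes in the ratio appropriate to $r$. Delete an edge lying on a cycle from each, and join the four ends crosswise. Add $\varepsilon2^{-m}$ to the solution at vertices whose distance from these four ends is $m$. Since the first derivatives of $\phi$ are $O(\varepsilon)$, this restores (3). The mean of the added terms tends to zero as the graphs grow. Lemma 3 and lower semicontinuity finish the proof. □

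**Remark 1**. Let $b$ run through the multiples of the order of a connected simple layered graph, with $2u/b=r_*$. By Lemma 3, the exactly *A*-optimal designs for these parameters have $K(d_0)\to F_k(r_*)$. So Theorem 1(b) describes their structure.

**Remark 2**. Bailey and Mukerjee (2026) ask for a sharp bound on $A_{WW}$, the variance sum over pairs of singly replicated treatments. Their formula can be written as

$$A_{WW}=w(w-1)+2\sum_{\{x,y\}}(k-k_x)(k-k_y)R_{xy}.$$

This is our problem with $\pi_x=(k-k_x)/w$ and $\kappa=1/k$. The proofs used only nonnegative weights and $\kappa s\le1/2$. Hence Theorem 1(a,b) holds for this criterion, with this $\kappa$, whenever $s\ge s_0$ and $k\ge2s$. The same layered designs are asymptotically optimal.

## 7. Small rates when the blocks are large

In this section $k=\infty$. For an edge $xy$ of a grounded graph, put

$$M=G_{xy},\qquad I=G_{xx}-M,\qquad I'=G_{yy}-M,\qquad R=I+I',\qquad J=|I-I'|.$$

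We call $I$ and $I'$ the *currents* at $x$ and $y$. By Lemma 2, currents are nonnegative, they sum to one at each free vertex, and

$$II'\le M(1-R). \tag{18}$$

They vanish at grounded vertices. It follows that $R\le1$, and that $R=1$ forces $J=1$. Summing the currents at each vertex, first alone and then multiplied by $G_{xx}$, gives Foster's identity and a companion:

$$\sum_{\text{edges}}R=n,\qquad\sum_{\text{edges}}W=T_0,\qquad\text{where }W=I^2+I'^2+RM. \tag{19}$$

For $R<1$, (18) yields

$$W\ge\Psi(R,J):=\frac{R^2+3J^2}{4}+\frac{R^2-J^2}{4(1-R)}. \tag{20}$$

The coefficient of $J^2$ is $C(R)=(2-3R)/\{4(1-R)\}$, and $\Psi(R,R)=R^2$.

### 7.1. An exact value in each unit interval

**Theorem 2**. *For every integer $s\ge3$,*

$$F_\infty\Big(\frac{2s(s+1)}{2s+1}\Big)=\frac{2s^2+2s+1}{s(s+1)(2s+1)}+\frac1{s^2-s-1}.$$

*Proof.* For the upper bound, apply Lemma 3 to the complete bipartite graph $K_{s,s+1}$, with $\bar g_x=1/k_x+1/(s^2-s-1)$.

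For the lower bound, put

$$\alpha=1/s,\quad\alpha'=1/(s+1),\quad R_0=\alpha+\alpha',\quad J_0=\alpha-\alpha',\quad U=1-R_0.$$

Let $h=R-R_0$, $H=h/U$ and $j=J-J_0$. Write the tangent plane of $\Psi$ at $(R_0,J_0)$ as $\Psi_0+\nu h+\zeta j$. Here $\zeta=2C(R_0)J_0\ge0.3J_0$. We claim that every edge satisfies

$$W\ge\Psi_0+\nu h+\zeta\{\max(J,|h|)-J_0\}. \tag{21}$$

This suffices. Indeed, $\max(J,|h|)=|I-R_0/2|+|I'-R_0/2|$. The mean current at a vertex is $1/k_x$ or $0$, and so is at distance at least $J_0/2$ from $R_0/2$. The last term of (21) thus has nonnegative sum. By (19), $T_0\ge u\Psi_0+\nu(n-uR_0)$. Lemma 1(b) then gives $F_\infty(2/R_0)\ge\Psi_0/R_0$, which is the stated value.

*Case $J\ge|h|$.* The excess of $\Psi$ over its tangent plane is

$$\frac14\Big[h^2+3j^2+\frac{H^2-(j+J_0H)^2}{1-R}\Big].$$

As $(j+J_0H)^2-H^2\le j^2/(1-J_0^2)$, this is nonnegative when $3(1-R)(1-J_0^2)\ge1$. Otherwise $2C(R)<3J_0^2/2<\zeta$, so the excess decreases in $J\in[0,R]$. It is then enough to treat $J=R$, which also covers $R=1$. There the excess is

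$$R^2-\{2\alpha-\alpha'+\alpha'(1-\alpha')/U^2\}R+\alpha^2-\alpha\alpha'+\alpha'^2+\alpha\alpha'/U^2.$$

Its discriminant is negative exactly when

$$(1+\alpha/U)^2<3U^2+2+4\alpha-2\alpha'.$$

For $s=3$, the left side is 3.24 and the right side exceeds 3.35. For $s\ge4$, the left side is below 2.2 and the right side exceeds 2.9.

*Case $J<|h|$.* Now $R<1$. The excess of $\Psi$ over its tangent plane at $(R_0,0)$ is

$$\tfrac14\{h^2+3J^2+(H^2-J^2)/(1-R)\}\ge h^2/2.$$

So the left side of (21) exceeds the right side by at least

$$h^2/2-J_0|h|\{2C(R_0)+J_0/(4U^2)\}+C(R_0)J_0^2.$$

Put $z=R_0/(2U)\le0.7$. Then $2C(R_0)=1-z$ and $J_0/(4U^2)\le z/5$. Since $(1-0.8z)^2\le1-z$, the quadratic in $|h|$ is nonnegative. □

### 7.2. Scarce duplication

**Lemma 6**. *If every free vertex has degree at least two, then*

$$T_0\ge(12n-5u)/7\qquad\text{and}\qquad T_0\ge1.75\,n-0.7362\,u.$$

*Proof.* Let $\ell(R)=\max\{(12R-5)/7,\ 1.75R-0.7362\}$. By (19), it suffices to show that the *surpluses* $W-\ell(R)$ have nonnegative sum.

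Suppose first that $R\le2/3$. Then $W\ge\Psi(R,0)=R^2(2-R)/\{4(1-R)\}$. Put $y=R-0.61$ and clear denominators. The two required inequalities become

$$0.001333-0.1741y+(49.19-7y)y^2\ge0,$$

$$0.000391-0.0811y+(7.17-y)y^2\ge0.$$

The brackets exceed 48 and 7, respectively, and the resulting quadratics have negative discriminants.

Suppose next that $R>2/3$, and now put $y=R-0.7$. By (18), $W\ge R^2+(3R-2)M$, and so

$$W-\ell(R)\ge0.0012-0.35y+y^2+(0.1+3y)M. \tag{22}$$

This is always greater than $-0.03$, and it is positive if $y\le0$. If $y>0$ and both currents are at most 0.7, then $0.3M\ge II'\ge0.7y$. The surplus is then at least $0.0012-7y/60+8y^2>0$.

Thus an edge with negative surplus has a current above 0.7 at some vertex $x$. Choose another edge at $x$ to compensate for it. That edge has current below 0.3 at $x$. Since $G_{xx}>0.7$, it has $M>0.4$. From $W\ge R^2/2+0.4R$, its surplus exceeds 0.06 if $R\le0.6$, and exceeds 0.03 if $R\le0.69$. If $R\ge0.69$, then (22) gives a surplus above 0.03.

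A vertex has at most one current above 0.7. So an edge is chosen at most twice, and twice only if $R<0.6$. All deficits are therefore covered. □

**Theorem 3**. *There is a constant $c_*$, with $0.3549<c_*\le5/14<0.3572$, such that*

$$F_\infty(r)\ge1-c_*(r-2)\quad\text{for all }r\ge2,$$

*with equality for $2\le r\le3.04$.*

*Proof.* Let $c_*$ be the supremum of $(n-T_0)/\{2(u-n)\}$ over grounded graphs with $u>n$. Every grounded graph has $u\ge n$, and $T_0\ge n$ if $u=n$. The inequality thus follows from Lemma 1(b).

To bound $c_*$ from below, take a simple graph on 17 vertices with the five classes in Table 1. Classes 4 and 5 can be joined by an 8-cycle. The graph is connected and has average degree $56/17$. The last two columns of the table verify (3). The 17 values of $\bar g$ sum to 9.19149. By Lemma 3 and the inequality just proved, $c_*\ge(17-9.19149)/22>0.3549$.

Table 1. *A graph on 17 vertices, with the sums of $\phi$ rounded up*

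| Class | Size | Classes of neighbours | $\bar g$ | $k_x\bar g-1$ | $\sum\phi$ |
|---|---|---|---|---|---|
| 1 | 1 | 2, 2, 2, 2 | 0.46677 | 0.86708 | 0.86704 |
| 2 | 4 | 1, 3, 5 | 0.56504 | 0.69512 | 0.69509 |
| 3 | 4 | 2, 4, 5 | 0.58152 | 0.74456 | 0.74452 |
| 4 | 4 | 3, 5, 5 | 0.56551 | 0.69653 | 0.69650 |
| 5 | 4 | 2, 3, 4, 4 | 0.46911 | 0.87644 | 0.87640 |

A free vertex of degree one has $G_{xx}\ge1$. Deleting it preserves $u-n$ and all other resistances, and so does not decrease $n-T_0$. The supremum can therefore be taken over graphs to which Lemma 6 applies. The first inequality of that lemma gives $c_*\le5/14$.

Take such a graph with ratio $c>0.3549$, and let $r_1=2u/n$. The second inequality gives

$$1.75-0.3681\,r_1\le T_0/n=1-c(r_1-2)<1.7098-0.3549\,r_1.$$

Hence $r_1>3.04$. A single edge to the ground shows that $F_\infty(2)\le1$. By Lemma 1(b) and convexity, $F_\infty(r)\le1-c(r-2)$ on $[2,3.04]$. Let $c$ approach $c_*$. □

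The lower bound in Theorem 3 holds however slowly the block size grows. The designs constructed to attain it have block size large compared with $b$. At $r=3$ the theorem gives $9/7\le2F_\infty(3)<1.2902$, as announced in the introduction.

**Example 2**. Table 2 compares the optimum (2) with the limiting bound of Bailey and Mukerjee (2026). At $r=2$ and $r=3$, even asymptotically optimal designs score only about 0.67 and 0.73 on their efficiency measure. This supports their view that the low scores at small rates come from the bound and not from the designs. □

Table 2. *Limiting average variance, in units of $\sigma^2$, for $k=\infty$*

| $r$ | 2 | 5/2 | 3 | 24/7 | 40/9 | 60/11 |
|---|---|---|---|---|---|---|
| Earlier bound $2+4/r$ | 4 | 3.600 | 3.333 | 3.167 | 2.900 | 2.733 |
| Optimum | 6 | 5.285–5.291 | 4.571–4.581 | 3.990 | 3.275 | 2.950 |

## 8. Concluding remarks

At infinitely many fractional rates in each sufficiently high unit interval, we have found the limiting *A*-optimum and the arrangement of blocks that it requires. The gain from the outer layers is numerically very small, so Theorem 1 is mainly a statement about structure. In practice, Corollary 2 and Table 2 are the more relevant benchmarks, subject to their asymptotic nature.

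Several problems remain. We do not know the least admissible $s_0$, or the exact value of $c_*$, and the graph in Table 1 is not claimed to be optimal. Nor have we shown that an exactly optimal design has no faulty blocks at all.

The corners of $F_k$ recall the one-dimensional lattice gas with convex repulsion. There the particles are spread as evenly as possible, and the energy has a corner at every rational density (Hubbard, 1978; Bak and Bruinsma, 1982). Here the exceptional blocks play the part of the particles, and the underlying graph is chosen as well. It would be interesting to know whether the corners of $F_k$ are dense in $(s,s+1)$ for large $s$.

## Appendix: Proof of Lemma 4

For complex $z$ with $|z|\le1/4$, replace the left side of (4) by $\{1+zs(D_i-\kappa)\}g_i$. The factor in braces is $\beta=1+\omega z$ for $i\ge1$, and $\beta+zs\delta$ for $i=0$. After division by these factors, the system is a contraction on $\max_i|g_i|\le2\varepsilon$. Its solution is therefore analytic in $z$, and $g_i(z)\simeq\varepsilon/\beta$ uniformly.

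Differentiate at $z=0$ and use $g_i\dot\phi_{ij}=g_j\dot\phi_{ji}$. Comparison with (5) shows that

$$\lambda_i=-\varepsilon g_i'(0)/g_i(0). \tag{A.1}$$

For $0\le i<\rho$, subtracting equation $i+1$ from equation $i$ gives

$$\beta\Delta_i=1_{\{i=0\}}\delta(1-zsg_0)+p_i(\phi_{i,i-1}-\phi_{i,i+1})+(1-p_{i+1})(\phi_{i,i+1}-\phi_{i+1,i+2}),$$

where the middle term is absent for $i=0$. We have

$$\phi(g,h)-\phi(g,h')=\frac{g(h-h')}{1+\phi(g,h)+\phi(g,h')}.$$

So the two differences of $\phi$ are $\simeq(\varepsilon/\beta)(\Delta_{i-1}+\Delta_i)$ and $\simeq(\varepsilon/\beta)(\Delta_i+\Delta_{i+1})$.

Start from $\Delta_\rho=0$ and work downwards. At each step use only $|\Delta_{i+1}|\le|\Delta_i|$, so that errors do not accumulate. As $p_i=\varepsilon$ for $1\le i<\rho$, this gives

$$\Delta_i(z)\simeq(\varepsilon/\beta)^2\Delta_{i-1}(z)\quad(1\le i<\rho),\qquad\Delta_0(z)\simeq\delta(\beta-z)/\beta^2.$$

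Setting $z=0$ proves the assertions about $g_i$ and $\Delta_i$.

None of these functions vanishes on the disc. Each factor $1+O(\varepsilon)$ above is thus analytic, and by Cauchy's estimate its logarithmic derivative at zero is $O(\varepsilon)$. With (A.1), this gives $\lambda_i\simeq\omega\varepsilon$. It also gives

$$-\Delta_i'(0)/\Delta_i(0)=1+\omega+2\omega i+O\{(i+1)\varepsilon\}.$$

On the other hand, (A.1) yields

$$-\varepsilon\Delta_i'(0)=g_i(\lambda_i-\lambda_{i+1})+\lambda_{i+1}\Delta_i.$$

Hence $(\lambda_i-\lambda_{i+1})/\Delta_i=\gamma_i+O\{(i+1)\varepsilon\}$. This is $\simeq\gamma_i$, because $\gamma_i\ge i+1$. □
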